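\documentclass[conference,10pt]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\rk}{\mathrm{rk}}

\begin{document}

\title{Completing a joint PMF from projections: how many latent states rule out strict spurious minima?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A generic low-rank joint PMF can be identified from its low-order marginals, and is computed in practice by a non-convex coupled tensor factorization. A common remedy for non-convexity is to fit more latent states than necessary. We determine how many it takes, in the worst case, to rule out strict spurious local minima. Fix an alphabet size $I\ge2$ and a marginal order $d\ge3$, and let the number $N$ of variables be large. The answer is exactly $D=\sum_{k\le d}\binom Nk(I-1)^k$. A standard dimension argument shows that $D$ states suffice. We show that $D-1$ do not, even for exact marginals of an identifiable PMF whose rank is independent of $N$. For triples of binary variables, and $N$ a large multiple of a constant, a single PMF of bounded rank $r$ has strict spurious minima for every number of states from $r$ to $D-1$. All these minima have constant average error per marginal, and they locally attract alternating optimization with exact updates.
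\end{abstract}

\section{Introduction}
Suppose that we know the distribution of every $d$ out of $N$ random variables, each taking $I$ values, and we want their joint Probability Mass Function (PMF). Kargas and Sidiropoulos~\cite{KaSi2017} proposed fitting one naive Bayes model with $F$ latent states to all these marginals by least squares. This is a coupled non-negative Canonical Polyadic Decomposition (CPD), which they compute by Alternating Optimization (AO). They showed that triples identify a generic joint PMF of low enough rank, and the admissible ranks were later extended in~\cite{KaSiFu2018,FlUsBr2025}.

These guarantees concern the global minimizer, whereas AO is a local method. One may hope to close the gap by taking $F$ above the true rank. The marginals contain $D-1$ free probabilities, where
\begin{equation}
D=\sum_{k=0}^d\binom Nk(I-1)^k ,
\end{equation}
and each state brings $N(I-1)+1$ parameters. Unknowns therefore outnumber equations already when $F$ is of order $N^{d-1}$. If the true rank is bounded, one might expect far fewer states to be enough.

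In this paper, we show that for fixed $I\ge2$, $d\ge3$ and large $N$, strict spurious local minima can survive up to $F=D-1$, and no further. This happens with noiseless marginals of an identifiable PMF of rank $\binom{dI}{d}$, which is $20$ for triples of binary variables. For binary triples, and suitable $N$, we also give bounded-rank PMFs that have such minima at all intermediate values of $F$ above a constant. The mechanism is that a locally optimal model can spend all its spare states on individual records $x\in\{0,\ldots,I-1\}^N$.

It is known that factorized models have no spurious valleys once their width reaches the dimension of the space being fitted~\cite{HaVi2015,VeBaBr2018}, and our upper bound is that argument. Our contribution is the matching lower bound. The closest earlier work is~\cite{VeBaBr2018}, on networks with $N$ inputs and a monomial activation of even degree $d$. There, width of order $N^d$ suffices, while adversarial data give spurious valleys up to about half the maximal symmetric tensor rank, which is of order $N^{d-1}$. Spurious minima under over-parameterization are also known for symmetric CPD~\cite{WaWu2020} and for fully observed non-negative matrix factorization~\cite{Zhang2025}. In both examples the model fits a single direction, so the extra components are redundant. The strict minima in~\cite{Zhang2025} use a specially designed measurement operator. A nearly sharp rank threshold for the Burer--Monteiro method, with arbitrary cost matrices, appears in~\cite{WaWa2020}. We are not aware of an earlier lower bound for the criterion of~\cite{KaSi2017}. The use of sets without adjacent points to force the components of a mixture to be point masses appears in~\cite{Montufar2013}, in the context of exact representation.

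\subsection{Notation}
We write $\Omega=\{0,\ldots,I-1\}^N$. Two points of $\Omega$ are \emph{neighbors} if they differ in exactly one coordinate. The point mass at $x$ is $\delta_x$, and $U_Z$ is the uniform PMF on $Z\subseteq\Omega$. For a signed measure $R$ on $\Omega$ and a set $J$ of variables, $R_J$ is the marginal on $J$. The \emph{rank} of a PMF is the least number of product PMFs of which it is a mixture. Norms are Euclidean.

\section{Preliminaries on Marginals}
A function on $\Omega$ has \emph{degree} at most $k$ if it is a sum of functions of at most $k$ variables. The functions of degree at most $d$ have a basis consisting of the products of at most $d$ indicators $1[x_i=a]$, with $a\ge1$ and distinct $i$. They thus form a space of dimension $D$.

Let $\M R=(R_J)_{|J|=d}$. The range of the adjoint $\M^*$ is the space just described, so $\M$ has rank $D$. Put $\mathbf v_x=\M\delta_x$ and
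\begin{equation}
\rk(Z)=\dim\mathrm{span}\{\mathbf v_x: x\in Z\}.
\end{equation}
Equivalently, $\rk(Z)$ is the dimension of the space of restrictions to $Z$ of functions of degree at most $d$. Every marginal of a PMF $Q$ has mass one, so linear and affine independence coincide for the vectors $\M Q$.

A \emph{model with $F$ states} is a tuple $(\boldsymbol\lambda,\mathbf A_1,\ldots,\mathbf A_N)$ in which $\boldsymbol\lambda\in\mathbb R^F$ and all columns of $\mathbf A_i\in\mathbb R^{I\times F}$ are probability vectors. It defines the PMF
\begin{equation}
Q(x)=\sum_{f=1}^F\boldsymbol\lambda(f)\prod_{i=1}^N\mathbf A_i(x_i,f).
\label{eq:model}
\end{equation}
Open sets of models are taken relative to this product of simplices. A model with $r$ states is \emph{identifiable} if no model with fewer states has the same marginals, and those with $r$ states that do are its relabelings. Its PMF then has rank $r$. We need only a weak form of the results in~\cite{KaSi2017,KaSiFu2018}.

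\begin{lemma}\label{lem:ident}
If $d\ge3$ and $N\ge3r$, the identifiable models with $r$ states contain a dense open set.
\end{lemma}
\begin{proof}
Split the variables into three sets of size at least $r$. For each set, stack the constant $1$ and all indicators $1[x_i=a]$ in a vector. The expected outer product of the three vectors is determined by the marginals. It has an $r$-term CPD whose factors, on a dense open set, have full column rank and whose weights are positive. Such a CPD is minimal and is unique up to scaling and permutation~\cite{Kruskal1977}. The constant entries fix the scaling.
\end{proof}

\section{Symmetric Latent Variable Models}
\label{sec:sym}
We will obtain PMFs of bounded rank from symmetry. Partition the variables into blocks of size at least $d$, and call an object \emph{invariant} if permutations within blocks preserve it. A point $x$ has \emph{counts} $c_{j,a}$, the number of occurrences of symbol $a$ in block $j$. Dividing by the block sizes gives its \emph{frequencies} $s=(s_{j,a})$, which lie in a product of simplices $\Sigma$.

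Let $\Pol$ be the space of polynomials of degree at most $d$ on $\Sigma$, and let $\ev_s$ denote evaluation at $s$. Symmetrizing the basis above shows that an invariant function of degree $k\le d$ is a polynomial of degree at most $k$ in the frequencies. It is represented by a unique element of $\Pol$.

An invariant signed measure $R$ defines a linear functional $\widehat R$ on $\Pol$ by
\begin{equation}
\widehat R(s_{j_1,a_1}\cdots s_{j_k,a_k})=R(x_{i_1}=a_1,\ldots,x_{i_k}=a_k),
\label{eq:hat}
\end{equation}
where $k\le d$, all $a_l\ge1$, and the $i_l$ are distinct variables from the blocks $j_l$. This functional determines $\M R$ linearly. The product PMF whose variables in block $j$ have law $s_j$ has functional $\ev_s$. The uniform PMF on the orbit of a point with frequencies $s$ has functional $\ev_s+O(1/m)$, where $m$ is the smallest block size.

Call a functional $\Lambda$ \emph{strictly positive} if $\Lambda(p)>0$ for every non-zero $p\in\Pol$ with $p\ge0$ on $\Sigma$. By compactness, this is an open condition.

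\begin{lemma}\label{lem:pos}
Let $R$ be invariant with total mass one. If $\widehat R$ is strictly positive, then $\M R=\M P$ for a PMF $P$ of rank at most $\dim\Pol$.
\end{lemma}
\begin{proof}
If $\widehat R$ were outside the compact convex hull of $\{\ev_s:s\in\Sigma\}$, separation would give $p\ge0$ with $\widehat R(p)<0$. By Carath\'eodory's theorem, $\widehat R$ is therefore a convex combination of at most $\dim\Pol$ evaluations. Mix the corresponding product PMFs.
\end{proof}

\section{Problem Formulation and Results}
Given the marginals of a PMF $P$, the method of~\cite{KaSi2017} minimizes
\begin{equation}
\Phi_P(Q)=\frac12\sum_{|J|=d}\|Q_J-P_J\|^2=\frac12\|\M(Q-P)\|^2
\label{eq:cost}
\end{equation}
over models \eqref{eq:model} with $F$ states. A \emph{sweep} of AO minimizes exactly over $\mathbf A_1,\ldots,\mathbf A_N,\boldsymbol\lambda$ in turn. A local minimum is \emph{strict} if all other nearby models have larger cost, and \emph{spurious} if it is not global. No continuous change of the parameters can leave a strict minimum without raising the cost. In particular, no state can be freed at zero cost and then reused.

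\begin{proposition}\label{prop:upper}
If $F\ge D$, then for every $P$, every connected component of every sublevel set of \eqref{eq:cost} contains a global minimizer. In particular, there is no strict spurious local minimum.
\end{proposition}

Our main result is that this bound cannot be lowered by even one state, although the true rank stays bounded.

\begin{theorem}\label{thm:main}
Fix $I\ge2$ and $d\ge3$, and let $r=\binom{dI}{d}$. There is $c>0$ such that, for all large $N$, there is a non-empty open set of identifiable models $P$ with $r$ states for which \eqref{eq:cost} with $F=D-1$ has a strict local minimum of cost at least $c\binom Nd$.
\end{theorem}

The global minimum here is zero, and no model costs more than $\binom Nd$. For binary triples, one PMF can serve for all $F$ at once.

\begin{theorem}\label{thm:all}
Let $I=2$ and $d=3$. There are constants $r,N_0$ and $c>0$ such that, for every large multiple $N$ of $N_0$, there is a non-empty open set of identifiable models $P$ with $r$ states with the following property. For every $F$ with $r\le F\le D-1$, \eqref{eq:cost} has a strict local minimum of cost at least $c\binom N3$.
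\end{theorem}

For these PMFs and $F\ge r$, a strict spurious minimum thus exists if and only if $F<D$. The constants in Theorem~\ref{thm:all} are large, but giving up the top of the range makes them small.

\begin{theorem}\label{thm:example}
Let $I=2$, $d=3$, and let $N\ge90$ be a multiple of $30$. There is a non-empty open set of identifiable models $P$ with $16$ states such that, for every $F$ with $448\le F\le(1-45/N)D$, \eqref{eq:cost} has a strict local minimum of cost at least $10^{-3}\binom N3$.
\end{theorem}

In all three theorems, AO started close enough to the minimum reaches it in one sweep and stays there (Lemma~\ref{lem:trap}).

\section{Traps of Alternating Optimization}
The gradient of \eqref{eq:cost} with respect to $Q$ is the \emph{residual}
\begin{equation}
g_{Q,P}(x)=\sum_{|J|=d}(Q_J-P_J)(x_J),
\label{eq:res}
\end{equation}
that is, $g_{Q,P}=\M^*\M(Q-P)$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
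The component is compact. Take a model of least cost in it, with PMF $Q$, and suppose that its cost is positive. If all weights are positive and the marginal vectors of the $F$ states are independent, these vectors span the range of $\M$. A small change of weights then moves $\M Q$ toward $\M P$, which is a contradiction.

Otherwise some weight is zero, or can be made zero at constant cost by moving along a linear dependence. By convexity of $\Phi_P$, some $x$ has $g_{Q,P}(x)<\mathbb E_Q\,g_{Q,P}$. Move the unused state continuously to $\delta_x$ and shift a little weight to it. The cost drops within the component, again a contradiction. Finally, a strict local minimum is by itself a component of its sublevel set.
\end{proof}

Call a model a \emph{trap} if its states are point masses $\delta_{y_1},\ldots,\delta_{y_F}$ with positive weights, the vectors $\mathbf v_{y_f}$ are independent, and its residual takes one value at all the $y_f$ and larger values at all their neighbors.

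\begin{lemma}\label{lem:trap}
A trap is a strict local minimum. AO started sufficiently close to it reaches it in one sweep and stays there.
\end{lemma}
\begin{proof}
Let $Q$ be the PMF of the trap. Take a nearby model $(\boldsymbol\lambda',\mathbf A_1',\ldots,\mathbf A_N')$ with PMF $Q'$, and put
\[
Q''=\sum_f\boldsymbol\lambda'(f)\delta_{y_f},\qquad e_f=\sum_i\bigl(1-\mathbf A_i'(y_{f,i},f)\bigr).
\]
Since the residual is constant on the $y_f$,
\[
\Phi_P(Q'')=\Phi_P(Q)+\tfrac12\|\M(Q''-Q)\|^2 .
\]
The last term is positive unless $\boldsymbol\lambda'=\boldsymbol\lambda$. State $f$ of $Q'$ puts mass $e_f-O(e_f^2)$ on the neighbors of $y_f$ and $O(e_f^2)$ farther away. By continuity, $g_{Q'',P}$ increases by at least some fixed $\gamma>0$ from $y_f$ to each neighbor. Convexity of $\Phi_P$ now gives
\[
\Phi_P(Q')\ge\Phi_P(Q'')+\sum_f\boldsymbol\lambda'(f)\bigl(\gamma e_f-O(e_f^2)\bigr),
\]
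which proves strictness.

At the trap, the derivative of $\Phi_P$ in $\mathbf A_i(a,f)$ is $\boldsymbol\lambda(f)$ times the residual at $y_f$ with coordinate $i$ reset to $a$. It is uniquely smallest for $a=y_{f,i}$, and this persists when $\boldsymbol\lambda$ and the other factors are slightly perturbed. The trap value of $\mathbf A_i$ is then the unique solution of its convex subproblem. After all factors are updated, the identity for $\Phi_P(Q'')$ shows that the weight update returns $\boldsymbol\lambda$.
\end{proof}

The next lemma turns one suitable residual into traps for a whole range of $F$.

\begin{lemma}\label{lem:range}
Let $Q_0$ be a PMF supported on $F_0$ points of a set $Z$, and put $Q_\tau=(1-\tau)Q_0+\tau U_Z$. Let $d\ge3$ and $N\ge3r$. Suppose that for all small $\tau\ge0$ there is a PMF $P_\tau$ of rank at most $r$ such that
\begin{enumerate}
\item $\M P_\tau\to\M P_0$ as $\tau\to0$;
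\item $g_{Q_\tau,P_\tau}$ is constant on $Z$ and is larger at every neighbor of a point of $Z$.
\end{enumerate}
Then there is a non-empty open set of identifiable models with $r$ states, each of which has a trap with $F$ states whenever
\[
\min\{F_0,\rk(Z)\}\le F\le\rk(Z).
\]
These traps cost at least $\frac12\Phi_{P_0}(Q_0)$.
\end{lemma}
\begin{proof}
Let $C$ be the convex hull of $\{\mathbf v_x:x\in Z\}$ and $\Pi$ the orthogonal projection onto its affine hull. Since the residual is constant on $Z$, we have $\Pi\M P_\tau=\M Q_\tau$. For $\tau>0$ this point is in the relative interior of $C$. Hence $\mathbf w=\Pi\M P\in C$ for all $r$-state models $P$ near a model of $P_\tau$.

Let $Z'\subset Z$ have fewer than $\rk(Z)$ points. Some affine function $\psi$ vanishes at $\mathbf v_x$ for all $x\in Z'$, but not at $\mathbf v_z$ for some $z\in Z$. Then $\psi(\Pi\M P)$ is a polynomial in the parameters of $P$, and it is non-zero at $P=\delta_z$. Discard the zero sets of these finitely many polynomials and apply Lemma~\ref{lem:ident}. This leaves a non-empty open set of identifiable models for which $\mathbf w$ lies in $C$ but is not a mixture of fewer than $\rk(Z)$ of the vectors $\mathbf v_x$, $x\in Z$.

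Fix such a $P$, and let $Q^F$ minimize $\Phi_P$ among PMFs supported on at most $F$ points of $Z$. Suppose that $\M Q^F$ could be realized with fewer than $F$ points of $Z$. Moving mass toward any further point of $Z$ would then be admissible, so it could not lower the cost. Thus $\M Q^F$ would be optimal over $C$ and would equal $\mathbf w$, a contradiction. So $Q^F$ has exactly $F$ support points. Their vectors are independent, since a dependence would let us eliminate one. Optimality of the weights makes the residual constant on them.

In the stated range of $F$, Carath\'eodory's theorem shows that $\M Q_0$ can be realized with at most $F$ points of $Z$. By Pythagoras' theorem,
\[
\|\M Q^F-\mathbf w\|\le\|\M Q_0-\mathbf w\| .
\]
Taking $\tau$ small and $P$ close to $P_\tau$ therefore brings $(\M Q^F,\M P)$ arbitrarily close to $(\M Q_0,\M P_0)$, for all these $F$ at once. The strict inequalities at neighbors and the cost bound follow by continuity.
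\end{proof}

\section{Traps from a Product of Affine Forms}
Fix an integer $B>d$. Split the variables into $d$ groups whose sizes differ by at most one, and use these as the blocks of Section~\ref{sec:sym}. Then $\dim\Pol=\binom{dI}{d}$. Let $T_j$ be the sum of the variables in group $j$, and define
\begin{equation}
L_j=T_j+B\sum_{k=1}^dT_k-N,\qquad h=\frac{L_1L_2\cdots L_d}{d!\,B^d}.
\label{eq:h}
\end{equation}
Let $Z$ consist of the points at which, for some $j\ne k$,
\begin{equation}
L_j=0,\quad 0\le L_k\le d,\quad L_l>(B+1)I\ \ (l\ne j,k).
\label{eq:Z}
\end{equation}
Let $Z^0$ be the subset where in addition $L_k=0$.

Changing one variable moves all the forms in the same direction, each by at least $B$ and at most $(B+1)I$. Starting from \eqref{eq:Z}, the forms $L_j$ and $L_k$ become non-zero with a common sign, and the others stay positive. Hence $h=0$ on $Z$ and $h>0$ at every neighbor of a point of $Z$. We show that $\rk(Z)=D-1$, and then realize $h$ as a residual.

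\subsection{The Rank of $Z$}
In terms of frequencies, $L_j/N=\ell_j(s)+O(1/N)$, where
\[
\ell_j(s)=\frac1d\Bigl(\mu_j+B\sum_k\mu_k\Bigr)-1,\qquad \mu_j=\sum_aa\,s_{j,a}.
\]
The $\ell_j$ have independent linear parts. They all vanish when every $\mu_j$ equals $d/(Bd+1)\in(0,1)$, which occurs in the interior of $\Sigma$. So for $j\ne k$ the set
\[
\Sigma_{jk}=\{s\in\mathrm{int}\,\Sigma:\ \ell_j=\ell_k=0,\ \ell_l>0\ (l\ne j,k)\}
\]
is a non-empty open subset of the flat $\ell_j=\ell_k=0$.

We use $L_1,\ldots,L_d$ and the $c_{l,a}$ with $a\ge2$ as affine coordinates on the space of counts. Solving \eqref{eq:h} for the $T_j$ shows that integer coordinates give integer counts exactly when
\begin{equation}
\sum_l(L_l+N)\equiv0\pmod{Bd+1}.
\label{eq:cong}
\end{equation}
Consequently, for each $s\in\Sigma_{jk}$ and all large $N$, some point of $Z^0$ has $L_j=L_k=0$ and frequencies $s+O(1/N)$. Indeed, we can round the other coordinates and enforce \eqref{eq:cong} by a bounded change of a third form, which exists because $d\ge3$. Call such a point a \emph{rounding} of $s$.

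\begin{lemma}\label{lem:span}
For large $N$, every function of degree at most $d$ that vanishes on $Z$ is a multiple of $h$. Hence $\rk(Z)=D-1$.
\end{lemma}
\begin{proof}
First let $p$ be a polynomial of degree at most $d$ in the counts. Assume that it vanishes at all points of $Z$ whose counts are all at least $2d$. Fix distinct $j,k,l$ and a rounding of a point of $\Sigma_{jk}$. Consider the following moves, each of which leaves the remaining coordinates unchanged:
\begin{itemize}
\item raise $L_k$ by $1$ and lower $L_l$ by $1$;
\item raise one form other than $L_j,L_k$ by $Bd+1$;
\item raise one count of a symbol $a\ge2$ by $1$.
\end{itemize}
They preserve \eqref{eq:cong} and form a basis of the directions of the hyperplane $L_j=0$. At the rounding, all counts and all forms other than $L_j,L_k$ are of order $N$. Applying each move between $0$ and $d$ times therefore gives a grid on which $p$ vanishes. So $p$ vanishes on the hyperplane. As $j$ was arbitrary, $L_1\cdots L_d$ divides $p$.

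We now prove the following by induction on $e=0,\ldots,d$. Fix the values of at most $2(d-e)$ variables, and let $q$ be a function of degree at most $e$ of the others that vanishes whenever the full vector is in $Z$. Then $q=0$ if $e<d$, and $q$ is a multiple of $h$ if $e=d$.

For $e\ge1$, take two free variables in one group and two symbols $a,a'$. The difference $q(a,a',\cdot)-q(a',a,\cdot)$ has degree at most $e-1$. Since $Z$ is invariant, the difference vanishes whenever the full vector with these variables set to $a,a'$ is in $Z$. By induction it is zero. Thus $q$ is symmetric in the free variables of each group, which is also true for $e=0$. So $q$ is a polynomial of degree at most $e$ in their counts, or equivalently in the counts of the full vector. Any counts that are all at least $2d$ are compatible with the fixed values. By the first paragraph, $L_1\cdots L_d$ divides this polynomial, and the claim follows.
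\end{proof}

\subsection{A PMF of Bounded Rank}
Although $Z^0$ contains no two neighbors, it carries a PMF to which Lemma~\ref{lem:pos} applies with room to spare. The divisibility argument below is familiar from star configurations of hyperplanes~\cite{GeHaMi2013}.

\begin{lemma}\label{lem:interior}
There are invariant PMFs $Q^{(N)}$ on $Z^0$ whose functionals converge, as $N\to\infty$, to a strictly positive functional $\Lambda$.
\end{lemma}
\begin{proof}
Choose finitely many points of $\bigcup\Sigma_{jk}$ whose evaluations span those of all its points, and let $\Lambda$ be the average of these evaluations. Rounding the points and averaging the uniform PMFs on their orbits gives $Q^{(N)}$.

Suppose that $p\ge0$ and $\Lambda(p)=0$. Then $p$ vanishes on every $\Sigma_{jk}$. These points are interior minima, so the gradient vanishes there as well. Both therefore vanish on the whole flat $\ell_j=\ell_k=0$. The restriction of $p$ to the hyperplane $\ell_j=0$ is then divisible by $\prod_{k\ne j}\ell_k^2$. This has degree $2d-2>d$, so the restriction is zero. Thus $p$ is a multiple of $\ell_1\cdots\ell_d$, which changes sign in $\Sigma$. Hence $p=0$.
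\end{proof}

\begin{lemma}\label{lem:nu}
There are invariant signed measures $\nu_N$ of total mass zero such that $\M^*\M\nu_N+h$ is constant and $\widehat\nu_N$ has a limit $\widehat\nu$ as $N\to\infty$. Moreover, if $I=2$, then $\widehat\nu\to\ev_u-\ev_v$ as $B\to\infty$, where $u$ is the center of $\Sigma$ and $v$ is the vertex at which all variables equal $1$.
\end{lemma}
\begin{proof}
Evaluations span the dual space $\Pol^*$. Hence $\widehat R\mapsto N^{-d}\M^*\M R$ defines a linear map $K_N:\Pol^*\to\Pol$. For the product PMF given by $\pi\in\Sigma$, the value of $\M^*\M R$ at $x$ is the $d$-th elementary symmetric function of the $N$ probabilities assigned to the symbols $x_i$. By Newton's identities, $K_N$ converges to the map $K$ with
\[
K\ev_\pi=\frac{\kappa(\pi,\cdot)^d}{d!},\qquad\kappa(\pi,s)=\frac1d\sum_{j,a}\pi_{j,a}s_{j,a}.
\]
Now $\kappa$ is an inner product on the linear span of $\Sigma$. So the multiples of the functions $\kappa(\pi,\cdot)$ include an open set of affine functions on $\Sigma$, whose $d$-th powers span $\Pol$. Thus $K$ is invertible, and so is $K_N$ for large $N$.

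Take an invariant $R_N$ with $\widehat R_N=K_N^{-1}(N^{-d}h)$, and put $\nu_N=R_N(\Omega)U_\Omega-R_N$. Then $\M^*\M\nu_N+h$ is constant, and
\[
\widehat R_N\to K^{-1}\Bigl(\frac{\ell_1\cdots\ell_d}{d!\,B^d}\Bigr).
\]
For $I=2$, each $\ell_j/B$ tends to $\kappa(v,\cdot)$ as $B\to\infty$, so this limit tends to $\ev_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $B=d+1$ and $Q_0=Q^{(N)}$. Fix $\epsilon>0$ such that $\Lambda+\epsilon\widehat\nu$ is strictly positive. For large $N$ and small $\tau\ge0$, Lemma~\ref{lem:pos} gives a PMF $P_\tau$ of rank at most $\binom{dI}{d}$ with
\begin{equation}
\M P_\tau=\M(Q_\tau+\epsilon\nu_N).
\label{eq:Ptau}
\end{equation}
The residual $g_{Q_\tau,P_\tau}$ equals $\epsilon h$ plus a constant. Lemmas~\ref{lem:range} and~\ref{lem:span} now give traps with $D-1$ states.

For the cost, note that $h$ vanishes on $Z$ and is of order $N^d$ at the all-ones vector. Hence $\max_x|g_{Q_0,P_0}(x)|$ is at least a constant times $N^d$. By \eqref{eq:res} and the Cauchy--Schwarz inequality,
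\[
g_{Q_0,P_0}(x)^2\le2\binom Nd\Phi_{P_0}(Q_0).
\]
So $\Phi_{P_0}(Q_0)$ is at least a constant times $\binom Nd$.
\end{proof}

\subsection{Every Number of States}
To cover small $F$ we need $Q_0$ to have bounded support. We obtain it by replicating an instance of constant size.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
By Lemma~\ref{lem:nu}, we can fix $B$ so large that
\begin{equation}
|\widehat\nu(p)-p(u)+p(v)|\le\tfrac14\max_\Sigma|p|\qquad(p\in\Pol).
\label{eq:close}
\end{equation}
Next fix a multiple $N_0$ of $3$ for which the functional of $Q^{(N_0)}$ is strictly positive. It remains so after subtracting a small multiple of $\ev_u$. By Lemma~\ref{lem:pos}, $Q^{(N_0)}$ then has the same marginals as a PMF with full support on $\{0,1\}^{N_0}$.

For $N=mN_0$, let $Q_0$ be obtained from $Q^{(N_0)}$ by repeating each variable $m$ times. Repetition multiplies every $L_j$ by $m$, so $Q_0$ is supported on at most $2^{N_0}$ points of $Z$.

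Apply Section~\ref{sec:sym} to the finer partition into $N_0$ blocks of copies. Identify its frequency space with the cube $[-1,1]^{N_0}$. This cube contains $\Sigma$ as the set where blocks in the same group agree, with $u$ at the origin and $v$ at a vertex. By \eqref{eq:hat}, the functional of $Q_0$ averages a cubic $p$ over the vertices according to $Q^{(N_0)}$. Call this functional $\Lambda_0$. The functional of $\nu_N$ converges to $\Lambda_1:p\mapsto\widehat\nu(p|_\Sigma)$.

Let $p\ge0$ be a cubic with maximum $1$ on the cube. Then $\Lambda_0(p)\ge0$. If equality holds, the full-support property forces $p$ to vanish at every vertex. Reducing modulo the polynomials $1-t_b^2$ then gives
\[
p(t)=\sum_{b=1}^{N_0}(1-t_b^2)\,q_b(t)
\]
with affine $q_b$. Restricting to the edges in direction $b$ shows that $q_b\ge0$ at all vertices, and hence on the cube. Since $q_b(t)+q_b(-t)=2q_b(0)$, we get $1=\max p\le2p(0)$. As $p(v)=0$, \eqref{eq:close} yields $\Lambda_1(p)\ge\frac14$.

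Thus $\Lambda_0$ is positive on the compact set of such cubics with $\Lambda_1(p)\le0$. It follows that $\Lambda_0+\epsilon\Lambda_1$ is strictly positive for some $\epsilon>0$ independent of $m$. For large $m$ and small $\tau$, Lemma~\ref{lem:pos} gives $P_\tau$ satisfying \eqref{eq:Ptau}, of rank at most $\binom{N_0+3}{3}$. Apply Lemmas~\ref{lem:range} and~\ref{lem:span} with $r=\max\{\binom{N_0+3}{3},2^{N_0}\}$. The cost is bounded as before.
\end{proof}

\section{An Example of Rank Sixteen}
In this section, we prove Theorem~\ref{thm:example}. Write the symbols as $\pm1$ and let $N=15m$, with $m\ge6$ even. Form $15$ blocks of size $m$, indexed by the non-zero vectors $a\in\mathbb F_2^4$, and let $S_a$ be the sum of block $a$. A \emph{line} is a triple $\{a,b,a+b\}$. There are $35$ lines, $7$ through each $a$.

\subsection{The Model and the Trapping Set}
Let the latent variable $H$ be uniform on $\mathbb F_2^4$. Given $H$, let the variables be independent, with mean $\rho(-1)^{H\cdot a}$ in block $a$. Call this PMF $P^\rho$.

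Let $W$ be the set of points with all $S_a=0$. Let $Y$ consist of the points that equal $y_a=-(-1)^{\phi(a)}$ throughout each block $a$, where $\phi$ is a quadratic form whose polar form
\[
\omega(a,b)=\phi(a+b)+\phi(a)+\phi(b)
\]
is non-degenerate. There are $28$ such alternating forms, each arising from $16$ quadratic forms, so $|Y|=448$. We have $y_ay_by_{a+b}=1$ exactly when $\omega(a,b)=1$. For each $y\in Y$, this holds on $4$ of the $7$ lines through any $a$. We take $Z=Y\cup W$ and $Q_0=U_Y$.

Say that a PMF has \emph{type} $(\alpha,\beta)$ if two variables in one block have product mean $\alpha$, three variables whose blocks form a line have product mean $\beta$, and all other products of one to three distinct variables have mean zero. Then $P^\rho$ has type $(\rho^2,\rho^3)$ and $U_W$ has type $(-1/(m-1),0)$. The PMF $U_Y$ has type $(1,1/7)$, because it is invariant under adding linear forms to $\phi$ and under $GL_4(\mathbb F_2)$, which is transitive on lines. So $Q_\tau$ has a type $(\alpha_\tau,\beta_\tau)$ that tends to $(1,1/7)$.

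\subsection{The Residual}
Expanding \eqref{eq:res} in characters shows that, up to an additive constant, $8g_{Q_\tau,P^\rho}$ equals
\[
\frac{N-2}{2}(\alpha_\tau-\rho^2)\sum_aS_a^2-(\rho^3-\beta_\tau)\sum_{\rm lines}S_aS_bS_{a+b}.
\]
Let $P_\tau=P^\rho$, where $\rho>0$ solves
\[
\rho^2+\vartheta\rho^3=\alpha_\tau+\vartheta\beta_\tau,\qquad\vartheta=\frac{2m}{3(N-2)}\le\frac1{22}.
\]
For small $\tau$ the solution is continuous in $\tau$ and lies in $(0.97,1)$, and $\rho^3-\beta_\tau>3/4$. Up to an additive constant, the residual is then a positive multiple of
\begin{equation}
\frac m3\sum_aS_a^2-\sum_{\rm lines}S_aS_bS_{a+b}.
\end{equation}
This cubic vanishes on $W$, and equals $4m/3$ at the neighbors of $W$. On $Y$ it equals $5m^3-5m^3=0$. At the neighbors of $Y$ it equals
\[
\frac m3(4-4m)+2m^2(4-3)=\frac{2m^2+4m}{3}>0 .
\]
So Lemma~\ref{lem:range} applies with $r=16$ and $F_0=448$. The $35m^3$ triples on lines give $\Phi_{P_0}(Q_0)\ge\frac{35}{16}(\frac34)^2m^3$, and half of this exceeds $10^{-3}\binom N3$.

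It remains to bound $\rk(Z)$. For $k\le m/2$, the functions of degree at most $k$ on the balanced vectors of one block form a space of dimension $\binom mk$~\cite{Gottlieb1966}. Choose in each block a basis with $\binom mk-\binom m{k-1}$ elements of degree $k$. Their products of total degree at most $3$ are independent on $W$. The number of these products is the coefficient of $t^3$ in $(1-t)^{14}(1+t)^N$. Therefore
\begin{align*}
\rk(Z)&\ge\binom N3-14\binom N2+91N-364\\
&\ge D-15\binom N2\ge\Bigl(1-\frac{45}N\Bigr)D,
\end{align*}
where we used $D\ge N^3/6$. This proves Theorem~\ref{thm:example}.\hfill$\square$

\section{Conclusion}
For marginals of order at least three and many variables, we found the exact number of latent states from which the coupled factorization criterion is always free of strict spurious minima. It is the dimension $D$ of the space of marginals, and assuming identifiability and true rank at most $\binom{dI}{d}$ does not reduce it. Below $D$, a convergence guarantee must therefore rely on further properties of the PMF, on the initialization, or on non-local steps. Our results are worst-case statements and do not estimate how often a random start is trapped. They also leave open pairwise marginals, and the intermediate values of $F$ when $I>2$ or $d>3$.

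\end{document}
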